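# Which biases can costly information processing explain? An exact test for two-state guessing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian decision-makers who differ only in their priors guess which of two states is true, after reading as much of a common signal as is worth its cost. An observer knows how often each prior leads to a correct guess in each state, but knows neither the signal nor the costs. This paper characterizes the patterns she can see when signals consist of finitely many symmetric, conditionally independent components, read in a fixed order, with parameters that may vary randomly across trials. Besides symmetry and monotonicity, the characterization is one stochastic dominance relation. Every such pattern is also generated by a lottery over signals with one free and one costly component. Consequently, the confirmation bias of Rabin and Schrag, with any finite number of observations, produces the choice probabilities of rational readers at all but finitely many priors. By contrast, base-rate neglect and overinference from symmetric evidence are inconsistent with every prior-independent processing technology, unless they leave guesses unchanged. A second characterization covers all such technologies, with state-dependent costs allowed. Without symmetry, no fixed number of costly components generates every pattern.

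## 1 Introduction

A person who is given evidence and fails to act on it may be reasoning badly. She may also have decided, correctly, that the evidence was not worth reading. Vaccari (2024) develops the second explanation in a model where a signal has one free and one costly component. Readers with different priors stop at different points, and their behavior recalls confirmation bias, underreaction, and sometimes overreaction.

This leaves open how far the explanation reaches. Processing costs are rarely observed, and real evidence has many components. If suitable costs can account for any behavior, the explanation has no content. If they reproduce documented biases only loosely, it does not compete with them. Vaccari calls for measuring deviations from a benchmark that accounts for processing incentives. Doing so requires knowing what the benchmark permits.

This paper answers that question for data on guesses. There are two states, and the payoff depends only on whether the guess is correct. Evidence consists of any finite number of symmetric, conditionally independent components, read in order at arbitrary costs. Precisions and costs may vary across trials, independently of the prior and the state. The observer sees priors, states and guesses, and nothing else.

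The main result, Theorem 1, is an exact test. Let $F(p)$ be the probability of a correct guess in state $A$ at prior $p$. The data can come from rational readers if and only if they are symmetric across states, $F$ is a distribution function on $[0,1)$, and

$$
\int_{[0,q]}\sqrt{\frac{p}{1-p}}\,dF(p)\;\ge\;\int_{[1-q,1)}\sqrt{\frac{p}{1-p}}\,dF(p)\qquad\text{for all } q\in(0,\tfrac12). \tag{1}
$$

Costless Bayesian updating is the case of equality. Every pattern that passes the test is generated by a lottery over Vaccari's two-component signals.

The analysis then separates the familiar biases. On symmetric evidence, rules that entrench current beliefs or discount observations pass the test, including the rule of Rabin and Schrag (1999). Rules that discount current beliefs or exaggerate observations fail whenever they change guesses (Theorem 3). Their failure does not depend on how the rational reader is modeled. They violate a weaker test, which characterizes all prior-independent processing technologies (Theorem 2).

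Two further results delimit the analysis. With asymmetric evidence, each additional costly component permits new behavior (Proposition 2). With symmetric, imperfect evidence, an observer who also knows the strength of the whole signal finds underreaction at least as often as overreaction (Proposition 3).

The closest work is Vaccari (2024), who studies two components with given parameters and suggests that neither more components nor asymmetry would add much. For choice data, and allowing random parameters, Theorem 1 proves the first suggestion under symmetry. Proposition 2 shows that symmetry cannot be dropped from this conclusion. Calvert (1985), Suen (2004), Che and Mierendorff (2019), Nimark and Sundaresan (2019), and Jehiel and Steiner (2020) derive confirmatory behavior from particular constraints on learning. The question here runs in the opposite direction, from behavior to the existence of a rational explanation.

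That direction is the subject of revealed preference theory. Caplin and Martin (2015) characterize Bayesian choice at a given prior. Caplin and Dean (2015) characterize costly acquisition as the decision problem varies, and Pattanayak and Krishnamurthy (2023) apply their conditions to stopping problems with a fixed prior and varying payoffs. Here payoffs are fixed, and the restrictions come from requiring one technology to serve all priors. Caplin, Dean, and Leahy (2022) use variation in priors to characterize classes of posterior-based costs. Denti, Marinacci, and Rustichini (2022) study costs attached to experiments, and Morris and Strack (2019) relate sequential sampling to static costs. Li and Liu (2026) show that a moment condition of the same form as (6) below governs the welfare of a misspecified sampler. Here it arises as a condition for rationalizability.

Several tools are classical. Optimal stopping thresholds go back to Arrow, Blackwell, and Girshick (1949). Recursion (2) is an instance of the duality between absorbing and reflecting barriers (Siegmund, 1976). Square-root reweighting of symmetric likelihood ratios is familiar in coding theory (Richardson and Urbanke, 2008). Necessity in Theorem 2 is an envelope argument (Milgrom and Segal, 2002).

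### 1.1 An introductory example

A decision-maker receives a report naming one of two states. With probability $1/2$ it comes from a reliable source, which is correct with probability $9/10$. Otherwise it comes from a worthless source, which is correct with probability $1/2$. She recognizes the source, but treats the worthless one as if its precision were $3/5$.

Suppose first that she evaluates the reliable source correctly. As her prior on $A$ rises, her accuracy in state $A$ jumps at $1/10$, $2/5$, $3/5$ and $9/10$, by $9/20$, $1/4$, $1/4$ and $1/20$. At each prior she does at least as well as with any constant guess, so she passes the test of Caplin and Martin. Yet no processing technology explains her behavior across priors. Theorem 2 requires the mean odds at which her accuracy jumps to be at most one, whereas

$$
\tfrac{9}{20}\cdot\tfrac19+\tfrac14\cdot\tfrac23+\tfrac14\cdot\tfrac32+\tfrac1{20}\cdot 9=\tfrac{25}{24}.
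$$

Now give her a second bias: she treats the reliable source as if its precision were $4/5$. The outer jumps move to $1/5$ and $4/5$, and (1) becomes

$$
\tfrac9{40}\ge\tfrac1{10},\qquad \tfrac9{40}+\tfrac14\sqrt{\tfrac23}\ge\tfrac1{10}+\tfrac14\sqrt{\tfrac32}.
$$

Both inequalities hold. With two biases instead of one, she has exactly the choice probabilities of a population of rational readers. Apparent overreaction to weak evidence can be rational, provided it comes with enough underreaction to strong evidence.

## 2 The model

### 2.1 Set-up

The state is $\omega\in\{A,B\}$. A decision-maker (DM) receives $1$ for guessing it correctly and $0$ otherwise. Her prior on $A$ is $p\in(0,1)$, with odds $x=p/(1-p)$ and log odds $z=\log x$. Write $L(z)=e^z/(1+e^z)$. Probabilities and expectations in state $\omega$ are $P_\omega$ and $\mathbb E_\omega$.

A *signal* is a finite sequence of components $\sigma_1,\dots,\sigma_N$, independent conditional on the state, with processing costs $c_1,\dots,c_N\ge0$. Each component has finitely many realizations and log-likelihood ratio

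$$
Y_k=\log\frac{P_A(\sigma_k)}{P_B(\sigma_k)}\in[-\infty,\infty].
$$

Components are *symmetric*: the law of $Y_k$ in state $B$ is the law of $-Y_k$ in state $A$. A component is *imperfect* if $Y_k$ is always finite. A *binary* component of precision $\theta\in[\frac12,1]$ names the true state with probability $\theta$.

The DM reads components in order and pays for each one she reads. She may stop and guess at any point, and she maximizes her expected payoff net of costs. By convention, she always reads a free component when she reaches it, and reads a costly one only if doing so is strictly better than stopping.

A *basic signal* has two binary components, the first of which is free. This is Vaccari's model, with the extreme precisions $1/2$ and $1$ admitted. An *environment* is a lottery over signals, independent of the state and the prior. The DM knows the precisions and costs of the signal that is drawn.

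**Definition 1.** A *choice pattern* is a pair of functions $\pi_A,\pi_B:(0,1)\to[0,1]$. An environment *generates* it if, for all but countably many $p$, a DM with prior $p$ guesses correctly in state $\omega$ with probability $\pi_\omega(p)$.

### 2.2 Discussion of the model

A choice pattern is what an experimenter obtains by varying the announced prior and recording guesses in each state. The lottery represents variation that she does not see, such as differences in the difficulty of the material or in the reader's opportunity cost. The countable exception in Definition 1 accommodates ties.

Except in Proposition 3, the observer does not know the evidence. Two explanations of one pattern may therefore use different signals. The results concern guesses, and do not say that such explanations agree on reported beliefs or reading times.

## 3 Incentives for information processing

Different priors lead to different amounts of reading. Nevertheless, the guesses of all readers can be summarized by one number. For $b\in[0,\infty]$, let $T_b(s)=\max\{-b,\min\{s,b\}\}$.

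**Proposition 1.** *For every signal there are thresholds $b_1,\dots,b_N\in[0,\infty]$, independent of the prior, such that a DM who reaches component $k$ with finite log odds $z$ reads it if and only if $|z|<b_k$. Define*

$$
S_{N+1}=0,\qquad S_k=T_{b_k}(Y_k+S_{k+1}),\qquad S=S_1. \tag{2}
$$

*A DM with prior log odds $z$ guesses $A$ if $z+S>0$ and $B$ if $z+S<0$.*

Proofs not given in the text are in the appendix.

**Definition 2.** The variable $S$ is the *revealed evidence*, and $\Pi=1/(1+e^S)$ is the *pivotal prior*. The *total evidence* is $\Lambda=Y_1+\dots+Y_N$.

An observer who ignores costs would conclude that everyone assigned the log-likelihood ratio $S$ to the signal. Without costs, $S=\Lambda$. With costs, $S$ need not equal the change in any reader's actual log odds.

In state $A$ we have $S>-\infty$, so $\Pi\in[0,1)$. Moreover, $S$ is an odd function of $(Y_1,\dots,Y_N)$. Hence, in any environment and outside a countable set of priors,

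$$
\pi_A(p)=P_A(\Pi\le p),\qquad \pi_B(p)=\pi_A(1-p). \tag{3}
$$

It remains to determine which laws $S$ can have.

## 4 Analysis of choice patterns

### 4.1 Additional definitions and intermediate results

Let $S$ be any random variable with values in $(-\infty,\infty]$ under $P_A$. Its *tilted law* is the measure on $\mathbb R$ given by

$$
\nu(ds)=e^{-s/2}P_A(S\in ds).
$$

The value $+\infty$ receives weight zero. Let $\check\nu$ be the image of $\nu$ under $s\mapsto-s$.

**Definition 3.** $S$ is *damped* if $\nu([y,\infty))\ge\nu((-\infty,-y])$ for every $y>0$.

Since $e^{-S/2}=\sqrt{\Pi/(1-\Pi)}$, this is condition (1) for the distribution function of $\Pi$. A *shrinkage* is an odd, nondecreasing map $h$ of $[-\infty,\infty]$ into itself with $|h(s)|\le|s|$.

**Lemma 1.**

*(a) If $S$ is damped, then $\nu(\mathbb R)\le2$. For finite $\nu$, the following are equivalent: $S$ is damped; $\int\varphi\,d\nu\ge0$ for every bounded, odd, nondecreasing $\varphi$; $\nu$ first-order stochastically dominates $\check\nu$.*

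*(b) The log-likelihood ratio of a symmetric component satisfies $\nu=\check\nu$.*

*(c) Independent sums, shrinkages and mixtures of damped variables are damped.*

*Proof.* (a) We always have $\nu([0,\infty))\le1$, and damping gives $\nu((-\infty,0))\le\nu((0,\infty))$. This proves the bound.

A bounded, odd, nondecreasing $\varphi$ equals $\int_0^\infty \operatorname{sgn}(s)\mathbf 1\{\varphi(|s|)>t\}\,dt$. The inequalities in Definition 3 extend by limits to open half-lines, so they imply $\int\varphi\,d\nu\ge0$. Taking $\varphi(s)=\chi(s)-\chi(-s)$, with $\chi$ bounded and nondecreasing, gives dominance. Dominance implies damping directly.

(b) On $\mathbb R$ we have $P_A(Y\in ds)=e^sP_B(Y\in ds)=e^sP_A(-Y\in ds)$. Multiply by $e^{-s/2}$.

(c) The claim for mixtures follows from linearity. The tilted law of an independent sum is $\nu_1*\nu_2$. This dominates $\check\nu_1*\nu_2$, which dominates $\check\nu_1*\check\nu_2$.

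For a shrinkage $h$ and $\varphi$ as in (a), we have pointwise

$$
\varphi(h(S))\,e^{-h(S)/2}\;\ge\;\varphi(h(S))\,e^{-S/2}. \tag{4}
$$

Indeed, when $S\ge0$ the first factor is nonnegative and $h(S)\le S$. When $S<0$ it is nonpositive and $h(S)\ge S$. The right side has nonnegative expectation because $\varphi\circ h$ is bounded, odd and nondecreasing. The tilted law of $h(S)$ is finite because $e^{-h(S)/2}\le1+e^{-S/2}$. Now apply (a). ∎

### 4.2 Symmetric evidence

**Theorem 1.** *For a choice pattern $(\pi_A,\pi_B)$, the following are equivalent.*

*(i) It is generated by an environment.*

*(ii) It is generated by a lottery over basic signals.*

*(iii) There is a distribution function $F$ of a probability measure on $[0,1)$ that satisfies (1), such that $\pi_A(p)=F(p)$ and $\pi_B(p)=F(1-p)$ for all but countably many $p$.*

*Such a pattern can be generated with all costs equal to zero if and only if (1) holds with equality for every $q$.*

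Necessity follows because (2) alternates independent sums with shrinkages. For sufficiency, the proof pairs each quantile of the tilted law with the opposite quantile. Half the distance between the two points becomes the strength of a free component. Their midpoint becomes the reading threshold for a costly component. Condition (1) says exactly that all these midpoints are nonnegative.

The test has a counterpart for finitely many priors.

**Corollary 1.** *Let $p_1<\dots<p_n<\frac12$ have odds $x_1,\dots,x_n$. Let $a_i$ and $f_i$ be the probabilities of guessing $A$ at $p_i$ in states $A$ and $B$, and set $a_0=f_0=0$. Suppose they come from an environment in which no $p_i$ or $1-p_i$ is pivotal with positive probability. Then both sequences are nondecreasing, $a_n+f_n\le1$, and*

$$
\sum_{j\le i}\left[\sqrt{x_j}\,(a_j-a_{j-1})-\frac{f_j-f_{j-1}}{\sqrt{x_j}}\right]\ge0\qquad(i=1,\dots,n).
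$$

*Conversely, data satisfying these conditions with all $n$ sums positive come from such an environment, made of basic signals.*

### 4.3 Arbitrary evidence

A pattern that fails (1) might still be explained by asymmetric or correlated evidence, or by a choice among sources. The next definition covers all of these.

**Definition 4.** A *plan* consists of error probabilities $e_A,e_B\in[0,1]$ and expected costs $C_A,C_B\in[0,\infty)$ in the two states. A *technology* is a set of plans, the same for every prior, that contains the two costless constant guesses. It *generates* a pattern if, at every prior, some plan with the observed error probabilities minimizes

$$
x(e_A+C_A)+(e_B+C_B).
$$

This objective is the expected loss divided by $1-p$. Costs are allowed to depend on the state in any way.

Write $e_\omega(x)=1-\pi_\omega(x/(1+x))$ for the observed errors. Their monotone envelopes are

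$$
\bar e_A(x)=\sup_{y\ge x}e_A(y),\qquad \bar e_B(x)=\sup_{y\le x}e_B(y).
$$

**Theorem 2.** *A choice pattern is generated by a technology if and only if, for all $x>0$,*

$$
x\bar e_A(x)+\bar e_B(x)\le\min\left\{1-\int_x^\infty\bar e_A(y)\,dy,\;\; x\left(1-\int_0^x\frac{\bar e_B(y)}{y^2}\,dy\right)\right\}. \tag{5}
$$

*If $e_A$ is measurable and $\sup_x e_B(x)=1$, then in every generating technology the costs of the chosen plans satisfy*

$$
\int_0^\infty C_A(x)\,dx=1-\int_0^\infty e_A(x)\,dx .
$$

The last statement identifies an aggregate of processing costs from guesses alone.

Suppose that a pattern arises from guessing according to the sign of $z+S$, for some random variable $S$. Then $\int_0^\infty e_A(x)\,dx=\mathbb E_A[e^{-S}]$. Letting $x\to0$ in (5) shows that a technology can generate the pattern only if

$$
\mathbb E_A[e^{-S}]\le1. \tag{6}
$$

Changing the pattern at countably many priors does not affect this requirement. It is the condition that fails in the introductory example.

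The reduction to two components, on the other hand, depends on symmetry. Call a finite sequence of finite-valued components a *general signal* if it is read in order but the components may be asymmetric and dependent. The cost of each component may depend on earlier realizations.

**Proposition 2.** *For every $n\ge1$, some choice pattern is generated by a general signal with $n+1$ components, but by no lottery over general signals with at most $n$ costly components along each history.*

### 4.4 Confirmatory patterns and reaction to information

Consider now a person who sees every component for free but updates incorrectly.

**Definition 5.** An *updating rule* on imperfect, symmetric, conditionally independent components $Y_1,\dots,Y_N$ sets $z_0=z$ and

$$
z_k=g_k(z_{k-1})+\gamma_k(Y_k),
$$

and guesses according to the sign of $z_N$. The maps $g_k,\gamma_k:\mathbb R\to\mathbb R$ are odd, $\gamma_k$ is nondecreasing, and $g_k$ is strictly increasing and unbounded. The rule is *confirmatory* if $|g_k(t)|\ge|t|\ge|\gamma_k(t)|$ for all $k$ and $t$. It is *anti-confirmatory* if $|g_k(t)|\le|t|\le|\gamma_k(t)|$ for all $k$ and $t$.

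Underinference and prior overweighting in the specification of Grether (1980) are confirmatory. Overinference is anti-confirmatory. So is base-rate neglect with a positive weight on the prior, as in Benjamin, Bodoh-Creed, and Rabin (2019).

The agent of Rabin and Schrag (1999) sees binary components with $Y_k=\pm w$. With a fixed probability, she reads a contrary component as supporting her current view. Equivalently, an independent coin decides at each step whether she updates correctly or uses

$$
g_k(t)=t+w\operatorname{sgn}(t),\qquad \gamma_k=0.
$$

The two descriptions differ only when her current log odds are zero, which can happen at only finitely many priors. Started from an arbitrary prior, her procedure is thus a finite lottery over confirmatory rules.

**Theorem 3.** *Consider a lottery over updating rules, independent of the state and the prior.*

*(i) If the rules are confirmatory, the resulting choice pattern is generated by a lottery over basic signals. If there are finitely many rules, finitely many basic signals with imperfect components suffice.*

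*(ii) If the rules are anti-confirmatory, there are two possibilities. Either the guesses are almost surely those of a Bayesian who sees every component, at all but countably many priors, or no technology generates the pattern, even after changes at countably many priors.*

Rules that mix the two tendencies can fall on either side, as the introductory example shows. A leading case is overinference from weak signals combined with underinference from strong ones, documented by Augenblick, Lazarus, and Thaler (2025). For the guesses implied by such rules, Theorems 1 and 2 decide the matter.

Finally, return to rational readers and suppose that the observer also knows the total evidence $\Lambda$. For $d>0$, say that readers *underreact by at least $d$* if $\operatorname{sgn}(S)\Lambda\ge|S|+d$. Say that they *overreact by at least $d$* if $|\Lambda|\le|S|-d$. These notions refer to revealed evidence, whereas Vaccari's refer to an individual posterior.

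**Proposition 3.** *Consider environments with imperfect components.*

*(i) In either state and for all $y,d>0$,*

$$
P_\omega(|S|\ge y,\ \text{overreaction by at least } d)\le P_\omega(|S|\ge y,\ \text{underreaction by at least } d).
$$

*(ii) Let $G\subset\mathbb R^2$ be finite, nonempty and symmetric about the origin. Then $G$ is the support of $(S,\Lambda)$ in some environment if and only if, for each $(s,\ell)\in G$ with $s>0$ and $\ell<s$, there is $(s',\ell')\in G$ with*

$$
s'\ge s\qquad\text{and}\qquad \ell'-s'\ge s-\ell .
$$

*Signals with two binary components, both possibly costly, suffice.*

Thus each overreaction must be accompanied by an underreaction that is at least as large and occurs at revealed evidence at least as strong. The direction of part (i) agrees with the predominance of underinference reported by Benjamin (2019).

## 5 Concluding remarks

In two-state guessing problems, costly processing has exact empirical content once the prior varies. With symmetric evidence read in a fixed order, that content is condition (1), and lotteries over two-component signals exhaust it. An observer who does not know the evidence cannot use guesses to distinguish confirmatory updating from rational reading. She can detect anti-confirmatory updating, whatever prior-independent technology the reader might have.

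Two cases are not fully characterized here. For asymmetric evidence read in order at known costs, (5) is necessary, but the proof of Proposition 2 exhibits a further restriction. For an observer who knows the total evidence, Proposition 3 characterizes the possible finite supports of $(S,\Lambda)$ but not all possible joint laws.

## A Appendix

### A.1 Proof of Proposition 1

Let $W_k(p)$ be the value of reading component $k$ at belief $p$ and continuing optimally, before subtracting $c_k$. It is a maximum of finitely many affine functions, so it is convex and continuous. Symmetry gives $W_k(p)=W_k(1-p)$.

On $[\frac12,1]$, the gain from reading is

$$
\Gamma_k(p)=W_k(p)-p.
$$

This function is convex, nonnegative and zero at $p=1$. It is therefore nonincreasing, and strictly decreasing wherever it is positive. If $c_k>0$, the set where $\Gamma_k>c_k$ is $[\frac12,L(b_k))$ for some finite $b_k\ge0$. If $c_k=0$, set $b_k=\infty$. Symmetry gives the stated reading rule.

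We show by backward induction that a DM who reaches stage $k$ with log odds $z$ guesses according to the sign of $z+S_k$ whenever this is nonzero. The claim is clear at $k=N+1$.

- If $|z|\ge b_k$, she stops. Since $|S_k|\le b_k$, a nonzero $z+S_k$ has the sign of $z$.
- If $|z|<b_k$, she reads. By induction she guesses according to the sign of $z+Y_k+S_{k+1}$, and this also holds when $Y_k$ is infinite. Because $|z|<b_k$, that sign is the sign of $z+T_{b_k}(Y_k+S_{k+1})$. ∎

One special case is used below. A final binary component of precision $\theta$ has gross value $\max\{\theta,p,1-p\}$. Hence, if $b\ge0$ and $L(b)<\theta$,

$$
\text{the cost } c=\theta-L(b) \text{ induces the threshold } b. \tag{7}
$$

### A.2 Proof of Theorem 1

Clearly (ii) implies (i).

*(i) implies (iii).* Each $T_b$ is a shrinkage. By (2) and Lemma 1, revealed evidence is damped for every signal, and therefore for every environment. Together with (3), this gives (iii).

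*(iii) implies (ii).* Let $\Pi$ have distribution function $F$. Let $\mu$ be the law of $\log((1-\Pi)/\Pi)$ on $(-\infty,\infty]$, and let $\nu$ be its tilted law. By Lemma 1(a), $\nu$ is finite and dominates $\check\nu$. By (3), it suffices to construct a lottery over basic signals whose revealed evidence has law $\mu$ in state $A$.

**Step 1: pairing quantiles.** Choose $\eta\in[0,1)$ such that $\nu\ge\eta\check\nu$ as measures. The choice $\eta=0$ is always available. Put

$$
\lambda=\frac{\nu-\eta\check\nu}{1-\eta^2}.
$$

Then $\lambda$ is a nonnegative measure, $\nu=\lambda+\eta\check\lambda$, and $\lambda-\check\lambda=(\nu-\check\nu)/(1-\eta)$. In particular, $\lambda$ dominates $\check\lambda$.

Let $m=\lambda(\mathbb R)$. If $m=0$, then $\mu$ is concentrated at $+\infty$, and a first component of precision one generates it. Otherwise let $\kappa$ be the quantile function of $\lambda/m$. The quantile function of $\check\lambda/m$ equals $-\kappa(1-r)$ for almost every $r$. By dominance and monotonicity, for almost every $r\in(\frac12,1)$,

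$$
b(r)=\frac{\kappa(r)+\kappa(1-r)}2\ge0,\qquad w(r)=\frac{\kappa(r)-\kappa(1-r)}2\ge0 .
$$

Writing $\delta_s$ for the unit mass at $s$, we have

$$
\lambda=m\int_{1/2}^1\left(\delta_{b(r)+w(r)}+\delta_{b(r)-w(r)}\right)dr. \tag{8}
$$

**Step 2: a basic signal for each pair.** Given $b,w\ge0$, set

$$
\theta_1=L(w),\qquad \theta_2=\frac{e^b}{e^b+\eta},\qquad c_2=\theta_2-L(b)>0 .
$$

By (7), the second threshold is $b$. Thus revealed evidence is $\pm w\pm b$, with independent signs in state $A$. The probabilities of $w$ and $-w$ are proportional to $e^{w/2}$ and $e^{-w/2}$. Those of $b$ and $-b$ are proportional to $e^{b/2}$ and $\eta e^{-b/2}$. The tilted law is therefore

$$
\frac{\delta_{b+w}+\delta_{b-w}+\eta\,\delta_{-b-w}+\eta\,\delta_{-b+w}}{K(b,w)},
\qquad K(b,w)=2\cosh(w/2)\left(e^{b/2}+\eta e^{-b/2}\right).
$$

**Step 3: the lottery.** Mix these signals over $r\in(\frac12,1)$ with density $mK(b(r),w(r))$. By (8), the resulting tilted measure is $\lambda+\eta\check\lambda=\nu$. Multiplying by $e^{s/2}$ shows that the untilted measure is the restriction of $\mu$ to $\mathbb R$. In particular, the mixing weights have total mass $\mu(\mathbb R)$. Assign the remaining probability $\mu(\{+\infty\})$ to a basic signal with $\theta_1=1$. This proves (ii).

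*Equality.* If all costs vanish, then $S=\Lambda$. Its tilted law is a mixture of convolutions of symmetric measures, so (1) holds with equality. Conversely, equality for all $q$ means $\nu=\check\nu$. Then $b(r)=0$ almost everywhere. The second component is never read and can be deleted. ∎

#### A.2.1 Proof of Corollary 1

We have $a_i=F(p_i)$ and $f_i=1-F(1-p_i)$. This gives monotonicity and $a_n+f_n\le1$. Apply (1) at $q=p_i$. Its left side is at most $\sum_{j\le i}\sqrt{x_j}(a_j-a_{j-1})$, and its right side is at least $\sum_{j\le i}(f_j-f_{j-1})/\sqrt{x_j}$. The inequalities follow.

Conversely, choose $\xi<1$ so close to one that $\xi x_j>x_{j-1}$ for $j\ge2$, and that all sums stay positive when each $x_j$ is replaced by $\xi x_j$. Let $F$ put mass $a_j-a_{j-1}$ on the prior with odds $\xi x_j$, and mass $f_j-f_{j-1}$ on the prior with odds $1/(\xi x_j)$. Put the remaining mass on $\frac12$. Then $F$ satisfies (1), matches the data, and has no atom at any $p_i$ or $1-p_i$. Apply the construction in Theorem 1. ∎

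### A.3 Arbitrary evidence

#### A.3.1 Proof of Theorem 2

*Necessity.* For the plan chosen at odds $x$, let $t_\omega(x)=e_\omega(x)+C_\omega(x)$. Let $R(x)=xt_A(x)+t_B(x)$ be the minimal loss. For $x<y$, optimality at both priors gives

$$
x\,[t_A(x)-t_A(y)]\le t_B(y)-t_B(x)\le y\,[t_A(x)-t_A(y)].
$$

Hence $t_A$ is nonincreasing and $t_B$ is nondecreasing. It follows that $t_\omega\ge\bar e_\omega$, and so $R(x)\ge x\bar e_A(x)+\bar e_B(x)$.

As a minimum of affine functions, $R$ is concave, with supergradient $t_A(x)$ at $x$. It is therefore locally absolutely continuous, and almost everywhere

$$
R'(x)=t_A(x),\qquad (R(x)/x)'=-t_B(x)/x^2.
$$

The constant guesses give $R(x)\le\min\{1,x\}$. Integrating the two derivatives yields

$$
R(x)+\int_x^\infty t_A(y)\,dy\le1,\qquad \frac{R(x)}x+\int_0^x\frac{t_B(y)}{y^2}\,dy\le1 .
$$

These inequalities imply (5).

*Sufficiency.* Let $R_1(x)$ and $R_2(x)$ be the two terms in the minimum in (5), and let $R=\min\{R_1,R_2\}$. Fix $x$ and consider two lines.

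The line through $(x,R_1(x))$ with slope $\bar e_A(x)$ lies above $R_1$, because $\bar e_A$ is nonincreasing. By (5), its intercept is at least $\bar e_B(x)$.

The line through $(x,R_2(x))$ with intercept $\bar e_B(x)$ exceeds $R_2$ at any point $v$ by

$$
v\int_x^v\frac{\bar e_B(y)-\bar e_B(x)}{y^2}\,dy\ge0 .
$$

By (5), its slope is at least $\bar e_A(x)$.

Both lines lie above $R$, and one of them touches $R$ at $x$. Let $t_A(x)$ and $t_B(x)$ be the slope and intercept of that line. Define plan $x$ to have errors $e_\omega(x)$ and costs $t_\omega(x)-e_\omega(x)\ge0$. Let the technology consist of these plans and the constant guesses. At odds $v$, every plan loses at least $R(v)$, and plan $v$ loses exactly $R(v)$. The technology therefore generates the pattern.

Allowing the DM to disregard or reverse a plan's guess would change nothing. Condition (5) implies $e_A+e_B\le1$, so either deviation loses at least $\min\{1,v\}\ge R(v)$.

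*Costs.* In any generating technology, $R(0+)=0$, $R$ is nondecreasing, and $e_B\le R\le1$. If $\sup e_B=1$, then $\int_0^\infty t_A(x)\,dx=\lim_{x\to\infty}R(x)=1$. Subtract $\int_0^\infty e_A(x)\,dx$. ∎

#### A.3.2 Proof of Proposition 2

**Step 1: a bound on costs.** We show that an optimal reader with prior $p$, facing at most $n$ costly components along each history, has

$$
C_A\le n(1-p^{1/n}). \tag{9}
$$

Put $H_0=0$ and $H_n(\rho)=n(1-(1+\rho)^{-1/n})$. These functions are concave and nondecreasing. At a history with belief $p>0$, let $\rho$ be the expected remaining cost divided by $p$. Guessing $A$ immediately loses $1-p$, so optimality gives

$$
1+\rho\le1/p. \tag{10}
$$

We claim that, with at most $n$ costly components left, the expected remaining cost in state $A$ is at most $H_n(\rho)$. The proof is by backward induction on histories. The claim is trivial if she stops.

Suppose she reads at cost $c$, and let $\rho'$ be the value of $\rho$ at the next history. Bayes' rule and (10) give

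$$
1\le\mathbb E_A[1+\rho']\le1+\rho-c/p\le(1+\rho)(1-c).
$$

If $c=0$, the claim follows from Jensen's inequality. If $c>0$ and $n=1$, the display gives $c\le H_1(\rho)$. If $c>0$ and $n\ge2$, Jensen's inequality bounds the remaining cost in state $A$ by

$$
n-\Big[(1-c)+(n-1)\big((1+\rho)(1-c)\big)^{-1/(n-1)}\Big].
$$

By the inequality of arithmetic and geometric means, this is at most $H_n(\rho)$. The claim and (10) give (9). Averaging extends (9) to lotteries.

**Step 2: the pattern.** Let $m=n+1$, $c=1-(2/3)^{1/m}$, and $\beta_k=3(1-c)^k-2$. Then $\beta_0=1$, $\beta_m=0$, and $c(2+\beta_k)=\beta_k-\beta_{k+1}$.

Take $m$ components, each costing $c$. A component can show a flag only in state $B$. In that state, the probability of no flag among the first $k$ components is $\beta_k$. After a flag, it is optimal to stop and guess $B$.

A DM who guesses $A$ after $k$ unflagged components has loss

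$$
c\sum_{j<k}(x+\beta_j)+\beta_k=1+kc(x-2).
$$

One who guesses $B$ after $k$ unflagged components loses at least $x$, with equality only when $k=0$.

Since $mc<\log(3/2)<\frac12$, the number $x_0=(1-2mc)/(1-mc)$ lies in $(0,1)$. Comparing losses, the DM guesses $B$ immediately if $x<x_0$, and guesses $A$ immediately if $x>2$. For $x_0<x<2$ she reads until she knows the state and is always correct.

**Step 3: fewer components do not suffice.** Suppose a lottery with at most $n$ costly components generates this pattern. Its minimal loss $R$ is continuous, so the constant guesses outside $(x_0,2)$ give $R(x_0)=x_0$ and $R(2)=1$.

A reader who is always correct must read until the history reveals the state, and optimally pays nothing afterwards. The costs $(C_A,C_B)$ are thus the same at all nonexceptional odds in $(x_0,2)$. Hence $R$ is affine there, with slope

$$
C_A=\frac{1-x_0}{2-x_0}=mc.
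$$

Letting $x\uparrow2$ in (9) gives $m(1-(2/3)^{1/m})\le n(1-(2/3)^{1/n})$. This is impossible, because

$$
n\left(1-(2/3)^{1/n}\right)=\int_0^{\log(3/2)}e^{-t/n}\,dt
$$

is strictly increasing in $n$. ∎

### A.4 Confirmatory patterns and reaction to information

#### A.4.1 Proof of Theorem 3

For a given rule, let $h_k(t)=\sup\{z:g_k(z)\le t\}$. Since $g_k$ is odd, strictly increasing and unbounded, $h_k$ is finite, odd and nondecreasing. Moreover, $z>h_k(t)$ implies $g_k(z)>t$, and $z<h_k(t)$ implies $g_k(z)<t$. Define

$$
S_{N+1}=0,\qquad S_k=h_k\big(\gamma_k(Y_k)+S_{k+1}\big),\qquad S=S_1.
$$

By backward induction, the rule guesses according to the sign of $z+S$ whenever this is nonzero. Since $S$ is odd in $(Y_1,\dots,Y_N)$, (3) holds.

*(i)* For a confirmatory rule, $h_k$ and $\gamma_k$ extend to shrinkages. By Lemma 1, $S$ is damped, and it remains so under a lottery over rules. Theorem 1 applies.

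With finitely many rules, $S$ has finite support in $\mathbb R$. This support is symmetric because the components are imperfect. Thus $\nu\ge\eta\check\nu$ for some $\eta\in(0,1)$. With this $\eta$, the construction in A.2 has $\theta_1,\theta_2<1$. It uses finitely many signals because $\kappa$ is a step function.

*(ii)* Fix an anti-confirmatory rule. All variables take finitely many real values, so test functions need not be bounded. Call a variable *amplified* if its tilted law is dominated by its mirror image.

Each $Y_k$ is amplified, and independent sums of amplified variables are amplified, by the argument of Lemma 1. If $h$ is odd and nondecreasing with $|h(t)|\ge|t|$, then (4) is reversed, so $h$ preserves amplification. Both $h_k$ and $\gamma_k$ are such maps. Hence every variable in the recursion is amplified.

Put $J(U)=\mathbb E_A[e^{-U}]$. If $U$ is amplified with tilted law $\nu$, then

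$$
J(U)-1=-2\int\sinh(s/2)\,\nu(ds)\ge0.
$$

For $h$ as above,

$$
\frac{1-J(h(U))}2=\mathbb E_A\big[\sinh(h(U)/2)\,e^{-h(U)/2}\big]\le\mathbb E_A\big[\sinh(h(U)/2)\,e^{-U/2}\big]\le0 .
$$

The first inequality is strict unless $h(U)=U$ almost surely. Thus $J(h(U))=1$ forces $h(U)=U$.

Suppose $J(S_k)=1$. Then $S_k=\gamma_k(Y_k)+S_{k+1}$. Since $J$ is multiplicative over independent sums and both factors are at least one, $J(\gamma_k(Y_k))=J(S_{k+1})=1$. In particular, $\gamma_k(Y_k)=Y_k$. By induction, $J(S)=1$ implies $S=\Lambda$ almost surely.

Averaging over rules, either $S=\Lambda$ almost surely or $\mathbb E_A[e^{-S}]>1$. The first case gives Bayesian guesses, and the second violates (6). ∎

#### A.4.2 Proof of Proposition 3

Fix a signal and let $dQ=e^{-\Lambda/2}\,dP_A$, viewed as a measure on the values of $(Y_1,\dots,Y_N)$. By Lemma 1(b), $Q$ is a product of symmetric measures $\nu_1,\dots,\nu_N$. Let $\Lambda_k=Y_k+\dots+Y_N$. We claim that, for all odd nondecreasing $\varphi$ and $\psi$,

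$$
\int\varphi(S_k)\,\psi(\Lambda_k-S_k)\,dQ\ge0. \tag{11}
$$

This is trivial for $k=N+1$. Assume it for $k+1$, and let $U=Y_k+S_{k+1}$. Then $\Lambda_k-U=\Lambda_{k+1}-S_{k+1}$. Integrating out $Y_k$ replaces $\varphi$ by $s\mapsto\int\varphi(s+y)\,\nu_k(dy)$, which is odd and nondecreasing. Hence (11) holds with $U$ in place of $S_k$.

Checking the two signs of $U$, as in (4), gives

$$
\varphi(T_{b_k}(U))\,\psi(\Lambda_k-T_{b_k}(U))\ge\varphi(T_{b_k}(U))\,\psi(\Lambda_k-U).
$$

Since $\varphi\circ T_{b_k}$ is odd and nondecreasing, (11) follows.

Let $D=\operatorname{sgn}(S)(\Lambda-S)$. Apply (11) at $k=1$ with

$$
\varphi(s)=\operatorname{sgn}(s)\cosh(s/2)\mathbf 1\{|s|\ge y\},\qquad \psi(t)=\operatorname{sgn}(t)\mathbf 1\{|t|\ge d\}.
$$

This gives

$$
\int_{\{|S|\ge y,\ D\le-d\}}\cosh(S/2)\,dQ\;\le\;\int_{\{|S|\ge y,\ D\ge d\}}\cosh(S/2)\,dQ. \tag{12}
$$

*(i)* An event $E$ that is invariant under reversing the signs of all $Y_k$ has probability $\int_E\cosh(\Lambda/2)\,dQ$ in either state. Both events in the statement are invariant.

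Overreaction by at least $d$ implies $D\le-d$ and $|\Lambda|\le|S|$. The probability on the left of (i) is thus at most the left side of (12). On the event on the right of (12), readers underreact by at least $d$ and $|\Lambda|\ge|S|$. That side is thus at most the probability on the right of (i). Average over signals.

*(ii)* For necessity, apply (12) with $y=s$ and $d=s-\ell$. Every signal that gives $(s,\ell)$ positive probability also gives positive probability to $\{|S|\ge s,\ D\ge s-\ell\}$. By symmetry, $G$ contains the required point $(s',\ell')$.

For sufficiency, it is enough to construct, for each point of $G$, a signal whose support contains that point and lies in $G$. A lottery over these signals then has support $G$. By symmetry, there are two cases.

If $0\le s\le\ell$, use one binary component with $Y_1=\pm\ell$. Make it free if $s=\ell$, and otherwise give it threshold $s$ by (7). The support is $\{\pm(s,\ell)\}$.

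If $s>0$ and $\ell<s$, take $(s',\ell')$ as in the statement. Use binary components with $Y_k=\pm w_k$, where

$$
w_1=\frac{\ell'+\ell}2,\qquad w_2=\frac{\ell'-\ell}2,\qquad b_2=w_1-s .
$$

The assumed inequalities give $0\le b_2<w_2$ and $w_1+b_2\ge s'$. Induce the threshold $b_2$ by (7).

If $w_1+b_2=s'$, make the first component free. Otherwise $s'-w_1<b_2$. Then, after an unfavorable first component, a DM with prior log odds $s'$ does strictly better than by guessing $A$ at once. Hence $\Gamma_1(L(s'))>0$, and by A.1 the cost $c_1=\Gamma_1(L(s'))$ induces $b_1=s'$.

In both cases, (2) shows that the support is $\{\pm(s,\ell),\pm(s',\ell')\}$. ∎

## References

Arrow, K. J., Blackwell, D., and Girshick, M. A. (1949). Bayes and minimax solutions of sequential decision problems. *Econometrica*, 17.

Augenblick, N., Lazarus, E., and Thaler, M. (2025). Overinference from weak signals and underinference from strong signals. *Quarterly Journal of Economics*, 140.

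Benjamin, D. J. (2019). Errors in probabilistic reasoning and judgment biases. In *Handbook of Behavioral Economics*, Vol. 2.

Benjamin, D. J., Bodoh-Creed, A., and Rabin, M. (2019). Base-rate neglect: Foundations and implications. Working paper.

Calvert, R. L. (1985). The value of biased information: A rational choice model of political advice. *Journal of Politics*, 47.

Caplin, A., and Dean, M. (2015). Revealed preference, rational inattention, and costly information acquisition. *American Economic Review*, 105.

Caplin, A., Dean, M., and Leahy, J. (2022). Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. *Journal of Political Economy*, 130.

Caplin, A., and Martin, D. (2015). A testable theory of imperfect perception. *Economic Journal*, 125.

Che, Y.-K., and Mierendorff, K. (2019). Optimal dynamic allocation of attention. *American Economic Review*, 109.

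Denti, T., Marinacci, M., and Rustichini, A. (2022). Experimental cost of information. *American Economic Review*, 112.

Grether, D. M. (1980). Bayes rule as a descriptive model: The representativeness heuristic. *Quarterly Journal of Economics*, 95.

Jehiel, P., and Steiner, J. (2020). Selective sampling with information-storage constraints. *Economic Journal*, 130.

Li, Z., and Liu, T. (2026). Ranking learning biases under sequential sampling. arXiv:2612.42771.

Milgrom, P., and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, 70.

Morris, S., and Strack, P. (2019). The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

Nimark, K. P., and Sundaresan, S. (2019). Inattention and belief polarization. *Journal of Economic Theory*, 180.

Pattanayak, K., and Krishnamurthy, V. (2023). Necessary and sufficient conditions for inverse reinforcement learning of Bayesian stopping time problems. *Journal of Machine Learning Research*, 24.

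Rabin, M., and Schrag, J. L. (1999). First impressions matter: A model of confirmatory bias. *Quarterly Journal of Economics*, 114.

Richardson, T., and Urbanke, R. (2008). *Modern Coding Theory*. Cambridge University Press.

Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Annals of Probability*, 4.

Suen, W. (2004). The self-perpetuation of biased beliefs. *Economic Journal*, 114.

Vaccari, F. (2024). Belief patterns with information processing. arXiv:2411.17597.
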